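# Competitive Residual Flows under Arc Destructions

Claude

*Autonomous unpublished manuscript*

## Abstract

An $s$–$t$ flow is sent along paths in a network with $m$ arcs, after which at most $k$ arcs are destroyed. We ask for a single flow whose surviving part is, for *every* destroyed set, at least $1/\rho$ times the maximum flow of the damaged network. For one arc, $\rho=2$ is always attainable and is best possible. In undirected networks, $\rho=O(k^2 2^k\log m)$ is attainable, by a randomized polynomial algorithm when $k$ is fixed. For $3\le k\le m/4$, some undirected planar networks require $\rho=\Omega(2^k\log m)$. The worst-case ratio in undirected networks is thus $\Theta(\log m)$ for every fixed $k\ge3$. In directed networks it is already $\Theta(m)$ for two arcs.

## 1 Introduction

When arcs of a network fail and traffic cannot be redirected, only the flow on undamaged paths reaches its destination. Aneja, Chandrasekaran and Nair [3] call this the *residual flow*, and they maximize its worst-case value under the destruction of one arc. They contrast this problem with the most vital arc problem, in which the router learns of the failure before sending any flow.

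The two routers have since been compared through their worst cases. With $k$ destroyed arcs, the two optimal values differ by a factor of at most $k+1$, and this is tight [5]; see also [4]. Maximizing the worst-case residual flow is NP-hard for every fixed $k\ge2$ [12].

A comparison of worst cases says little about the other failures. If one arc separates source from sink, then every flow is optimal in the worst case, including a flow that is wiped out by a failure which the informed router would not even notice. We therefore ask whether one flow, fixed in advance, can keep up with the informed router *whichever* arcs are destroyed.

The following example shows that some loss is unavoidable. Put $k$ pairs of parallel arcs in series, followed by a single arc, all with capacity 1. The arcs may be directed or undirected. Destroying one arc of each pair leaves a maximum flow of 1. The $2^k$ ways of doing so leave $2^k$ different paths, which share the last arc. Hence any flow fixed in advance retains at most $2^{-k}$ in one of these cases.

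On the other hand, averaging one maximum flow for each destroyed set loses a factor $O(m^k)$. Our main result is that in undirected networks the example is close to the truth: a factor $O(k^22^k\log m)$ always suffices. For $k\ge3$ the logarithm cannot be removed.

We have not found this question in the literature. The nearest models are in network design, where one buys a subgraph that stays connected under listed failures [1], [7], or under all small failures that the whole network survives [8]. In those models a path is chosen after the failure, and paths for different failures do not compete for capacity.

Section 2 formulates the problem, settles the case of one arc, and proves the main result. Section 3 extends it to an unknown number of failures, removes the dependence on $m$ when capacities are comparable, and gives the algorithm. Section 4 proves the lower bounds. It shows in particular that directed and undirected networks, which can be treated alike for one arc [3], behave very differently for two.

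## 2 Formulation and Solution Method

Let $G=[N,A,c]$ be a network with source $s$, sink $t$, and $m\ge2$ arcs of positive capacity. Parallel arcs are allowed. The two directions of an undirected arc share its capacity and are destroyed together. Logarithms are to base 2.

A *flow* $x$ assigns an amount $x_P\ge0$ to each simple $s$–$t$ path $P$, so that the *load* $\sum_{P\ni e}x_P$ of each arc $e$ is at most $c_e$. If the set $R\subseteq A$ is destroyed, the residual flow is
$$\omega_R(x)=\sum_{P:\,P\cap R=\emptyset}x_P .$$
Let $F(R)$ be the maximum flow value in $G-R$. We assume that $F^*=F(\emptyset)$ is positive. Define $\rho_k(G)$ as the least $\rho$ for which some flow $x$ satisfies
$$\omega_R(x)\ \ge\ F(R)/\rho\qquad\text{for all }R\subseteq A\text{ with }|R|\le k .$$

For one arc, the method of [3] is to impose a common bound on all arc flows. Giving each arc its own bound answers our question, and the example above shows that the resulting factor 2 is best possible.

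**Theorem 1** *Every directed, undirected or mixed network has a maximum flow $x$ with $\omega_{\{e\}}(x)\ge F(\{e\})/2$ for every arc $e$.*

**Proof.** Let $c'_e=\min\{c_e,\ F^*-F(\{e\})/2\}$, and consider an $s$–$t$ cut $D$. If no arc of $D$ has been reduced, then $c'(D)\ge F^*$. The same holds if two or more have been reduced, since each keeps at least $F^*/2$. If only $e$ has been reduced, the other arcs of $D$ form a cut of $G-e$, so
$$c'(D)\ge F^*-F(\{e\})/2+F(\{e\})\ge F^* .$$
Hence there is a flow of value $F^*$ with loads at most $c'$. Destroying $e$ removes at most $c'_e$ of it. ∎

For the rest of this section $G$ is undirected. We prove the following.

**Theorem 2** *Let $G$ be undirected, let $k\ge1$, and put $\Lambda=2+(1+880k^2)\lceil\log m\rceil$. There is a flow $x$ such that*
$$\omega_R(x)\ \ge\ \frac{F(R)}{2^{|R|+3}\,\Lambda}\qquad\text{for all }R\subseteq A\text{ with }|R|\le k .$$
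*In particular, $\rho_k(G)=O(k^22^k\log m)$.*

The flow is built from random paths, one for each order of magnitude $\theta$ of $F(R)$. We grow a random subgraph that contains each arc $e$ with probability $O(k^2c_e/\theta)$ and is likely to connect $s$ to $t$ after the failure. We then pick a path inside it. Neither step may use knowledge of $R$.

The second step is handled by the next lemma. Sampling from the cycle space is a device that Pritchard and Thurimella [13] used to detect small cuts.

**Lemma 1** *Let $H$ be a connected undirected graph containing $s$ and $t$. There is a random $s$–$t$ path $P$ in $H$ such that $\Pr[P\cap R=\emptyset]\ge2^{-|R|}$ whenever $H-R$ connects $s$ and $t$.*

**Proof.** The arc sets of $H$ whose odd-degree nodes are exactly $s$ and $t$ form a nonempty affine space over $GF(2)$. Choose $J$ uniformly from this space. By parity, $s$ and $t$ lie in one component of $J$. Let $P$ be any $s$–$t$ path in $J$.

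The map $J\mapsto J\cap R$ is affine, so $J\cap R$ is uniform on at most $2^{|R|}$ values. An $s$–$t$ path of $H-R$ belongs to the space, so the empty set is one of these values. ∎

To grow the subgraph we need a multiflow that crosses many cuts at once. Let $T=\{u_1,\dots,u_r\}$ be an ordered set of nodes, called terminals. A *link* is a path between two terminals with no terminal in its interior. It *crosses* $X\subset T$ if exactly one of its ends lies in $X$.

For a nonempty proper subset $X$ of $T$, let $h(X)$ be the least capacity of a cut separating $X$ from $T\setminus X$. Let $\operatorname{alt}(X)\ge1$ be the number of indices $j<r$ such that exactly one of $u_j,u_{j+1}$ lies in $X$.

Karzanov and Lomonosov [9] determined the families of sets $X$ for which all the values $h(X)$ can always be attained by one multiflow. Vertex sparsifiers attain them for all $X$, up to a factor that grows with $r$ [10], [11]. We need a factor independent of $r$. The proof below uses the duality with Lipschitz extension found in [11]. It also uses the rounding of Calinescu, Karloff and Rabani [6], with the given order of the terminals in place of a random one.

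**Lemma 2** *In any undirected network with ordered terminals, there are amounts $z_Q\ge0$ on the links $Q$, respecting the capacities, such that*
$$\sum_{Q\text{ crosses }X}z_Q\ \ge\ \frac{h(X)}{220\operatorname{alt}(X)}\qquad\text{for all }\emptyset\ne X\subsetneq T .$$

**Proof.** Let $\ell_e\ge0$ and $y_X\ge0$ satisfy $\ell(Q)\ge\sum\{y_X: Q\text{ crosses }X\}$ for every link $Q$. By Farkas' lemma it suffices to show that
$$\sum_X y_X\frac{h(X)}{\operatorname{alt}(X)}\ \le\ 220\sum_e c_e\ell_e. \tag{1}$$
By continuity we may take all $\ell_e>0$. We may also discard components that have no terminal. Let $d$ denote distance with respect to $\ell$. A path between terminals splits into links, so
$$\sum\{y_X:\ X\text{ separates }u\text{ from }u'\}\ \le\ d(u,u')\qquad(u,u'\in T). \tag{2}$$

We extend the indicator $\chi_X$ of each set $X$ to all nodes. Put $\delta(v)=d(v,T)$ and $d_j(v)=d(v,\{u_1,\dots,u_j\})$. Let $K_0(v)=0$, and for $1\le j\le r$ let
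$$K_j(v)=\max\{0,\ 2-d_j(v)/\delta(v)\}\qquad(v\notin T).$$
For a terminal $u_i$, let $K_j(u_i)$ be 1 if $j\ge i$ and 0 otherwise.

In both cases $0=K_0(v)\le K_1(v)\le\dots\le K_r(v)=1$. Thus $p_j(v)=K_j(v)-K_{j-1}(v)$ is a probability distribution on the terminals. If $p_j(v)>0$, then $d(v,u_j)=d_j(v)\le2\delta(v)$. Define
$$\phi_X(v)=\sum_{u_j\in X}p_j(v),\qquad \pi_X(v)=\min\{1,\max\{0,\,3\phi_X(v)-1\}\}.$$
On $T$ we have $\pi_X=\chi_X$. Every level set $\{v:\pi_X(v)>\alpha\}$ with $0<\alpha<1$ therefore separates $X$ from $T\setminus X$. Integrating over $\alpha$ gives
$$h(X)\le\sum_{e=vw}c_e\,|\pi_X(v)-\pi_X(w)| .$$
So (1) will follow if every arc $e=vw$ satisfies
$$\sum_X y_X\frac{|\pi_X(v)-\pi_X(w)|}{\operatorname{alt}(X)}\ \le\ 220\,\ell_e. \tag{3}$$
Fix $e$, and name its ends so that $\delta:=\delta(v)\ge\delta(w)$.

We first bound each quotient in (3). The function $M_j=\max\{0,2\delta(\cdot)-d_j(\cdot)\}$ equals $\delta(\cdot)K_j(\cdot)$ at every node, and it changes by at most $3\ell_e$ along $e$. Hence
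$$\delta\,|K_j(v)-K_j(w)|=\bigl|M_j(v)-M_j(w)-(\delta-\delta(w))K_j(w)\bigr|\le4\ell_e .$$
Summation by parts gives
$$\phi_X=\chi_X(u_r)+\sum_{j<r}\bigl(\chi_X(u_j)-\chi_X(u_{j+1})\bigr)K_j ,$$
and exactly $\operatorname{alt}(X)$ coefficients of this sum are nonzero. Consequently
$$\frac{|\pi_X(v)-\pi_X(w)|}{\operatorname{alt}(X)}\le\min\{1,\ 12\ell_e/\delta\}, \tag{4}$$
where the right side is 1 if $\delta=0$.

We next bound the total weight of the sets that contribute to (3). Let $u$ be a terminal nearest to $v$. Terminals with $p_j(v)>0$ are within $3\delta$ of $u$, and those with $p_j(w)>0$ are within $3\delta+\ell_e$ of $u$. Averaging (2) over the two distributions gives
$$\sum_X y_X\bigl(|\phi_X(v)-\chi_X(u)|+|\phi_X(w)-\chi_X(u)|\bigr)\le6\delta+\ell_e .$$
If the bracket is at most $1/3$, then $\pi_X(v)=\pi_X(w)=\chi_X(u)$. The contributing sets thus have total weight at most $18\delta+3\ell_e$. By (4), the left side of (3) is at most $216\ell_e+3\ell_e$. ∎

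The following algorithm grows the subgraph in any undirected network whose maximum flow value is at least $\theta>0$. Augmenting a path in rounds is the approach of [1]. The rounding method of [7] gives a subgraph that survives all listed failures at once, at a polylogarithmic loss. Here each failure need only be survived with constant probability, and Lemma 2 makes the loss independent of the size of the network.

**algorithm** *Grow*($\theta$);

> find a flow $x$ of value $\theta$, and let $H$ be the path $P$ with probability $x_P/\theta$;
>
> **repeat** $2k$ times
>
> > let $T$ be the nodes of $H$, in depth-first order of a spanning tree of $H$;
> >
> > find $z$ as in Lemma 2, in the network with the arcs of $H$ removed;
> >
> > add each link $Q$ to $H$ independently, with probability $\min\{1,\,440k\,z_Q/\theta\}$;
>
> terminate with $H$;

**Lemma 3** *The algorithm returns a connected subgraph $H$ with the following properties.*

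*(a) $\Pr[e\in H]\le(1+880k^2)\,c_e/\theta$ for every arc $e$.*

*(b) If $|R|\le k$ and $F(R)\ge\theta$, then $H-R$ connects $s$ and $t$ with probability at least $1/2$.*

**Proof.** Adding links preserves connectivity. An arc $e$ lies on the first path with probability at most $c_e/\theta$, and it is added in any one round with probability at most $440k\,c_e/\theta$. This gives (a).

For (b), fix $R$. Consider a round at whose start $s$ and $t$ are separated in $H-R$, and let $X$ be the node set of the component of $s$. Every arc of $H$ between $X$ and $T\setminus X$ lies in $R$. The depth-first walk traverses each tree arc twice, so $\operatorname{alt}(X)\le2k$.

Every $s$–$t$ path of $G-R$ has a subpath from $X$ to $T\setminus X$ with no terminal in its interior. This subpath is not an arc of $H$, since it avoids $R$. It is therefore a link of the network to which Lemma 2 is applied. Thus every cut separating $X$ from $T\setminus X$ in that network meets all $s$–$t$ paths of $G-R$, and $h(X)\ge F(R)\ge\theta$.

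By Lemma 2, the links crossing $X$ carry at least $\theta/(440k)$. One of them is therefore added with probability at least $1-\exp(-1)>1/2$. Call a round *successful* if this happens, or if $s$ and $t$ were already connected in $H-R$. Whatever happened earlier, each round is successful with probability at least $1/2$. So at least $k$ of the $2k$ rounds are successful with probability at least $1/2$.

To see that $k$ successes suffice, consider
$$\Phi=(\text{number of components of }H-R)+(\text{number of arcs of }R\text{ not in }H).$$
Initially $\Phi=|R|+1$. Adding a new arc that has an end in $H$ never increases $\Phi$. Indeed, an arc outside $R$ creates no component, while an arc of $R$ creates at most one and lowers the second term.

In a round that selects a link crossing $X$, add that link first, arc by arc, starting from $X$. Both ends of its last arc are present before that arc is added. If the last arc is in $R$, the second term falls and the first is unchanged. Otherwise the last arc merges two components. Its first end lies in the component of $s$ or in a component made of interior nodes of the link, and its other end, being in $T\setminus X$, lies in neither. In both cases $\Phi$ falls.

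If $s$ and $t$ were still separated after $k$ successes, we would have $2\le\Phi\le|R|+1-k\le1$, which is impossible. ∎

**Proof of Theorem 2.** Let $\theta$ range over the integral powers of 2 between $\frac14\min_e c_e$ and $F^*/2$. Obtain $G_\theta$ from $G$ by deleting the arcs of capacity below $\theta/m$. This lowers the capacity of any cut by less than $\theta$, so $G_\theta$ has a flow of value $\theta$.

Run *Grow*($\theta$) in $G_\theta$, and choose a path $P_\theta$ in the resulting subgraph by Lemma 1. Define
$$x_P=\frac1\Lambda\sum_\theta\theta\,\Pr[P_\theta=P].$$

To check feasibility, consider $\sum_\theta\theta\Pr[e\in P_\theta]$. The terms with $\theta\le c_e$ add up to at most $2c_e$, and those with $\theta>mc_e$ vanish. At most $\lceil\log m\rceil$ terms remain, each at most $(1+880k^2)c_e$ by Lemma 3(a). The load of $e$ is thus at most $c_e$.

Now let $|R|\le k$ and $F(R)>0$. Since $\min_ec_e\le F(R)\le F^*$, one of our values $\theta$ satisfies $2\theta\le F(R)<4\theta$. Then $G_\theta-R$ has a flow of value $\theta$. By Lemmas 3(b) and 1, the path $P_\theta$ avoids $R$ with probability at least $2^{-|R|-1}$. Therefore
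$$\omega_R(x)\ge\frac{\theta}{2^{|R|+1}\Lambda}\ge\frac{F(R)}{2^{|R|+3}\Lambda}. \qquad ∎$$

## 3 Extensions

All three extensions concern undirected networks.

### 3.1 Unknown Number of Failures

Take the flows of Theorem 2 for $k=1,2,4,\dots,2^{\lceil\log m\rceil}$ and add them with weights $1/(2k)$. The weights sum to less than 1, so the result $x$ is feasible. Every nonempty set $R$ satisfies $|R|\le k<2|R|$ for one of these $k$. Hence this single flow has
$$\omega_R(x)\ \ge\ \frac{F(R)}{O(|R|^3\,2^{|R|}\log m)}\qquad\text{for every nonempty }R\subseteq A .$$

### 3.2 Comparable Capacities

Suppose all capacities lie in $[1,U]$. If $|R|\le k$ and $F(R)\ge2kU$, then any maximum flow of $G$ retains at least $F^*-kU\ge F(R)/2$.

The remaining sets $R$ need only the values $\theta<kU$ in the proof of Theorem 2. At most $\lceil\log(kU)\rceil$ of these exceed any $c_e$. Averaging the flow built from these values with a maximum flow gives
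$$\rho_k(G)=O\bigl(k^22^k\log(2kU)\bigr),$$
whatever the size of the network.

### 3.3 Computing the Flow

Let $k$ be fixed and the capacities rational. In each round of *Grow*, the inequality of Lemma 2 is needed for at most $(m+1)^k$ sets $X$, one for each $R$. A suitable $z$ is then found by a linear program of polynomial size in node-arc form. It has one commodity for each pair of terminals, barred from the other terminals, and its solution decomposes into polynomially many links. Lemma 1 requires only linear algebra over $GF(2)$. Thus each $P_\theta$ can be sampled in polynomial time.

Replace the distribution of $P_\theta$ by the empirical distribution of polynomially many samples. By Hoeffding's inequality, with high probability all the probabilities $\Pr[e\in P_\theta]$ and $\Pr[P_\theta\cap R=\emptyset]$ change by at most $\min\{1/m,\,2^{-k-2}\}$. Since $c_e/\theta\ge1/m$ in $G_\theta$, the load bounds at most double. The survival bounds at most halve.

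Dividing by $2\Lambda$ in place of $\Lambda$, we obtain a randomized polynomial algorithm that attains the bound of Theorem 2 within a factor 4.

## 4 Lower Bounds

Both lower bounds use a *ladder*. It has two internally disjoint $s$–$t$ paths, called rails, with arcs $a_0,\dots,a_n$ and $b_0,\dots,b_n$. For $1\le i\le n$, rung $i$ joins the common node of $a_{i-1}$ and $a_i$ to the common node of $b_{i-1}$ and $b_i$.

The logarithm in Theorem 2 arises from serving each order of magnitude of $F(R)$ separately. The next theorem shows that, with three failures, different orders of magnitude do compete for the same capacity.

**Theorem 3** *For all integers $k\ge3$ and $q\ge1$, there is an undirected planar network $G$ with $6\cdot2^q+2k-4$ arcs and $\rho_k(G)\ge2^{k-5}q$.*

**Proof.** First let $k=3$. Take the ladder with $n=2^{q+1}$, with capacity $n$ on the rails and 1 on the rungs. For $g\in\{1,2,4,\dots,2^{q-1}\}$ and $g\le i\le n-g$, put
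$$R_{i,g}=\{b_{i-g},\,a_i,\,b_{i+g}\}.$$
For $j=1,\dots,g$, one unit can start on the $a$-rail, cross at rung $i-g+j$, and return at rung $i+j$. These paths avoid $R_{i,g}$ and use distinct rungs, so $F(R_{i,g})\ge g$. Each $g$ has more than $n/2$ values of $i$, and therefore
$$\sum_{i,g}\frac{F(R_{i,g})}{g}\ge\frac{qn}{2}. \tag{5}$$

A simple $s$–$t$ path $P$ uses exactly one arc of each cut $\{a_i,b_i\}$. It is thus described by a word $w_0\cdots w_n$ in the letters $a$ and $b$, and it uses one rung for each change of letter. It avoids $R_{i,g}$ exactly when $(w_{i-g},w_i,w_{i+g})=(a,b,a)$.

In that case $i$ lies in a maximal run of $b$'s that has an $a$ on each side and has length $L<2g$. The sum of $1/g$ over the powers of two with $g>L/2$ is less than $4/L$. The $L$ positions of the run thus contribute less than 4 to
$$\sum\{1/g:\ (i,g)\text{ such that }P\text{ avoids }R_{i,g}\}.$$
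Each such run accounts for two rungs of $P$, so this sum is at most twice the number of rungs of $P$. The rungs have total capacity $n$. Hence every flow $x$ satisfies
$$\sum_{i,g}\frac{\omega_{R_{i,g}}(x)}{g}\le2n. \tag{6}$$
Comparing (5) and (6) gives $\rho_3(G)\ge q/4$.

For $k>3$, append $k-3$ pairs of parallel arcs of capacity $n$ in series, and move the sink to the end. Extend each $R_{i,g}$ by one arc from each pair, in all $2^{k-3}$ ways. The lower bound in (5) is multiplied by $2^{k-3}$. Each path avoids exactly one choice of the added arcs, so the upper bound in (6) is unchanged. ∎

Theorems 2 and 3 show that, for $3\le k\le m/4$, the largest value of $\rho_k$ over undirected networks with at most $m$ arcs lies between $\Omega(2^k\log m)$ and $O(k^22^k\log m)$.

Lemma 1 has no directed counterpart. Ahi et al. [2] showed that, for two failures in a directed network, a family containing a maximum flow of every damaged network may need linearly many members. The following theorem exhibits a similar obstruction for our problem.

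**Theorem 4** *Every directed or mixed network has $\rho_k(G)\le2(m+1)^{k-1}$. For all $k\ge2$ and $n\ge1$, there is an acyclic directed network with unit capacities, $(3n+2)\lfloor k/2\rfloor$ arcs, and $\rho_k(G)\ge n^{\lfloor k/2\rfloor}/2$. In particular, the worst value of $\rho_2$ over directed networks with at most $m$ arcs is $\Theta(m)$.*

**Proof.** For each set $S$ of at most $k-1$ arcs, apply Theorem 1 to $G-S$. This gives at most $(m+1)^{k-1}$ flows. For every $R$ with $|R|\le k$, one of them retains at least $F(R)/2$. Their average proves the upper bound.

For the lower bound, take the ladder with unit capacities. Direct the rails towards $t$ and the rungs from the $a$-rail to the $b$-rail. For $1\le i\le n$, destroying $b_{i-1}$ and $a_i$ leaves exactly one $s$–$t$ path, the one through rung $i$.

Put $\lfloor k/2\rfloor$ such ladders in series and destroy one such pair in each. The $n^{\lfloor k/2\rfloor}$ resulting sets all have $F(R)=1$, and each leaves a different single path. A flow has value at most 2, so one of these paths carries at most $2/n^{\lfloor k/2\rfloor}$. ∎

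Three gaps remain. Theorems 2 and 3 differ by a factor of order $k^2$. For two failures in an undirected network, we know only that the worst ratio is at least 4 and at most $O(\log m)$. For directed networks and $k\ge3$, Theorem 4 does not determine the exponent of $m$.
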